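# A short proof of the minimax lower bound for invariant densities of SDEs with additive jumps over anisotropic classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the minimax lower bound announced by Amorino, in joint work with Gloter, for the pointwise estimation of the invariant density of a continuously observed jump diffusion over anisotropic Hölder classes. As in their statement, the diffusion and jump coefficients are constant. We assume only that the diffusion matrix is invertible and that the Lévy measure has an exponential moment. The proof writes the generator of the noise as a Hessian averaged against a measure with positive semidefinite values. It gives the sharper exponent found later by Amorino, without her restrictions on the size and activity of the jumps.

**Keywords:** minimax risk, invariant density, anisotropic Hölder class, Lévy driven SDE.

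## 1 Introduction

Let $X$ be a stationary solution in $\mathbb R^d$ of

$$X_t=X_0+\int_0^t b(X_s)\,ds+aW_t+\int_0^t\!\!\int_{\mathbb R^d\setminus\{0\}}\gamma z\,\tilde N(ds,dz),\tag{1}$$

where $a,\gamma$ are constant matrices, $W$ is a Brownian motion and $\tilde N$ is a compensated Poisson random measure. The path is observed on $[0,T]$, the drift $b$ is unknown, and the invariant density $\mu_b$ is to be estimated at a point $x_0$.

For reversible diffusions without jumps, convergence rates were obtained by Dalalyan and Reiss [6] under isotropic smoothness and by Strauch [12] under anisotropic smoothness. Amorino and Gloter [3] extended the upper bounds and the adaptive bandwidth selection to jump diffusions. The talk [1] presents these results and then states, as its main result, a lower bound for the minimax quadratic risk in model (1):

$$\mathcal R_T(\beta,\mathcal L)\ \ge\ c\,T^{-\frac{2\bar\beta}{d+2\bar\beta-2\bar\beta/\beta_{\min}}},\qquad \frac1{\bar\beta}=\frac1d\sum_{i=1}^d\frac1{\beta_i}.\tag{2}$$

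This is the theorem proved here. The upper bounds of [1, 3] are neither used nor reproved.

The closest earlier work is Amorino [2], which proves the lower bound for $d\ge3$ with a sharper exponent. Amorino and Nualart [5] treat $d=1$, and $d=2$ in sup-norm. The proof in [2] solves the stationary equation for the drift one coordinate at a time, shows that the Brownian part of the solution dominates the jump part, and then estimates the nonlocal effect of a bump on the drift. It requires finite jump intensity, a small exponential moment of the jumps, a diagonal dominance condition on $aa^T$, and $\beta_i>1$.

We keep the plan of [1, 2], which also appears in Delattre, Gloter and Yoshida [7]: choose two densities that differ by a bump, and find drifts that produce them. For a density $p$ we take the drift

$$b=\frac{Q*\nabla p}{p},$$

where $Q$ is a finite matrix-valued measure that encodes both noises. After an integration by parts, this is the Lévy score of Huang, Liu and Zhou [8]. Related formulas appear in Oechsler [11] and in Knopova, Mokanu and Schilling [10].

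Our contribution is to exploit this form of the drift. Because $Q$ is positive semidefinite, the jump part of the drift never points outwards at infinity, so it need not be dominated. Because $Q$ acts by convolution, one Cauchy–Schwarz inequality controls the effect of the bump. Neither a heat kernel estimate nor a mixing theorem is needed.

Section 2 gives the assumptions and Section 3 the results. Section 4 constructs the drifts, and Section 5 proves the lower bounds.

## 2 Model assumptions

The Poisson measure $N$ has compensator $F(dz)\,dt$, and $X_0,W,N$ are independent. We write $\|\cdot\|$ for the operator norm.

**A1.** The matrix $a$ is invertible.

**A2.** There is $\epsilon_0>0$ such that $\int|z|^2e^{\epsilon_0|z|}F(dz)<\infty$.

Both belong to the assumptions of [1], which are written out in full in [3, Section 2]. We do not need the other conditions imposed there on $F$ and $\gamma$.

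**Definition 1.** Let $\beta,\mathcal L\in(0,\infty)^d$, and let $m_i$ be the largest integer strictly below $\beta_i$. A function $f$ belongs to $\mathcal H_d(\beta,\mathcal L)$ if, for all $i$ and all $t\in\mathbb R$,

$$\max_{0\le k\le m_i}\|\partial_i^kf\|_\infty\le\mathcal L_i,\qquad \|\partial_i^{m_i}f(\cdot+te_i)-\partial_i^{m_i}f\|_\infty\le\mathcal L_i|t|^{\beta_i-m_i}.$$

This is the class of [2, 3]. The slides [1] print only the second condition, which enlarges the class and can only increase the minimax risk.

**Definition 2.** The class $\Sigma(\beta,\mathcal L)$ consists of the bounded Lipschitz drifts $b$ such that

$$\langle x,b(x)\rangle\le-\tilde c\,|x|\quad\text{for }|x|\ge\tilde\rho\tag{3}$$

with some $\tilde c,\tilde\rho>0$, and such that (1) has a unique invariant probability, with density $\mu_b\in\mathcal H_d(\beta,\mathcal L)$.

Let $\mathbb P_b^T$ be the law of the stationary solution on $[0,T]$. The minimax risk is

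$$\mathcal R_T(\beta,\mathcal L)=\inf_{\tilde\mu_T}\ \sup_{b\in\Sigma(\beta,\mathcal L)}\mathbb E_b^T\big[(\tilde\mu_T-\mu_b(x_0))^2\big],$$

where the infimum is over all estimators based on $(X_t)_{t\le T}$.

We say that a lower bound holds *with uniform constants* if it remains true when the supremum is restricted to drifts whose sup norm, Lipschitz constant and constants in (3) are held to suitable values independent of $T$.

## 3 Main results

Relabel the coordinates so that $\beta_1\le\dots\le\beta_d$. Put $\beta_i=\infty$ for $i>d$, and

$$S=\sum_{i\ge3}\frac1{\beta_i}.$$

**Theorem 1.** *Assume A1–A2. For every $d\ge1$, $\beta,\mathcal L\in(0,\infty)^d$ and $x_0\in\mathbb R^d$, there is $c>0$ such that*

$$\mathcal R_T(\beta,\mathcal L)\ge c\,T^{-\frac2{2+S}}\qquad\text{for all }T\ge1.$$

*If $\beta_2\ge2$, the bound holds with uniform constants.*

For $d\ge3$ this is the exponent of [2]. It implies (2), because

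$$\frac{2\bar\beta}{d+2\bar\beta-2\bar\beta/\beta_{\min}}=\frac2{2+S-(1/\beta_1-1/\beta_2)}\ \ge\ \frac2{2+S}$$

whenever the denominator is positive. Positivity is implicit in (2): the zero estimator has bounded risk, so no lower bound can grow with $T$.

The same proof gives a logarithmic improvement in some cases.

**Theorem 2.** *Assume in addition that $d=2$, or that $d\ge3$ and $\beta_2<\beta_3$. Then there is $c>0$ such that, for all large $T$,*

$$\mathcal R_T(\beta,\mathcal L)\ge c\Big(\frac{\log T}{T}\Big)^{\frac2{2+S}}.$$

*If $\beta_2\ge2$, the bound holds with uniform constants.*

This is the order of the upper bounds obtained for each fixed drift in [3] ($d=2$) and [2] ($d\ge3$), under the assumptions of those papers. For diffusions without jumps, this lower bound is due to Amorino and Gloter [4].

We use two standard tools.

* **Girsanov's theorem** [9, Theorem III.3.24]. Let $b,b'$ be bounded and Lipschitz, let $X$ solve (1) with drift $b$, and put $\vartheta=a^{-1}(b'-b)$. Under the equivalent measure with density
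$$Z=\exp\Big(\int_0^T\langle\vartheta(X_t),dW_t\rangle-\frac12\int_0^T|\vartheta(X_t)|^2dt\Big),$$
the process $W'=W-\int_0^\cdot\vartheta(X_t)dt$ is a Brownian motion and $N$ keeps its compensator. Thus $X$ solves (1) on $[0,T]$ with drift $b'$ and noise $(W',N)$.
* **Pinsker's inequality** [13, Lemma 2.5]: $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, where TV is the total variation distance and KL the Kullback–Leibler divergence.

## 4 Link between the drift and the invariant density

### 4.1 Construction

Define a matrix-valued measure on $\mathbb R^d$ by

$$Q(B)=\frac12aa^T\,1_B(0)+\int\!\!\int_0^1(1-s)\,(\gamma z)(\gamma z)^T\,1_B(s\gamma z)\,ds\,F(dz).$$

Taylor's formula gives

$$\varphi(x+y)-\varphi(x)-\langle y,\nabla\varphi(x)\rangle=\int_0^1(1-s)\,y^T\nabla^2\varphi(x+sy)\,y\,ds.$$

Hence the generator of (1) acts on $\varphi\in C_b^2$ by

$$A_b\varphi(x)=\langle b(x),\nabla\varphi(x)\rangle+\sum_{i,j}\int\partial_i\partial_j\varphi(x+u)\,Q_{ij}(du).\tag{4}$$

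The values of $Q$ are positive semidefinite, and $Q(\{0\})\ge\frac12aa^T$. For a vector field $v$, write $Q*v(x)=\int Q(du)\,v(x-u)$. With $q=\operatorname{tr}Q$, we have $|Q*v|\le q*|v|$.

For $0<\epsilon\le1$, consider the probability density

$$p_0(x)=c_d\,\epsilon^d\exp\big(-\sqrt{1+\epsilon^2|x|^2}\,\big).$$

The function $\sqrt{1+|x|^2}$ is 1-Lipschitz and its derivatives of positive order are bounded. Therefore

$$p_0(x-u)\le e^{\epsilon|u|}p_0(x),\qquad|\partial^\alpha p_0|\le C_\alpha\,p_0,\tag{5}$$

with $C_\alpha$ independent of $\epsilon$. In particular, each derivative of $p_0$ is uniformly $O(\epsilon^d)$. Fix $\epsilon$ so small that $p_0\in\mathcal H_d(\beta,\mathcal L/2)$ and $\epsilon\|\gamma\|\le\epsilon_0$. By A2,

$$\kappa:=\int e^{\epsilon|u|}q(du)<\infty.$$

Let $D=x_0+[-1,1]^d$. Call a smooth function $g$ *admissible* if it is supported in $D$, $\int g=0$ and $|g|\le p_0/2$. For such $g$, set

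$$p_g=p_0+g,\qquad b_g=\frac{Q*\nabla p_g}{p_g}.$$

### 4.2 Properties of the drift

**Lemma 1.** *For admissible $g$, the drift $b_g$ and all its derivatives are bounded, and $b_g$ satisfies (3). Its sup norm, its Lipschitz constant and the constants in (3) can be controlled uniformly over admissible $g$ in a bounded subset of $C_b^2$.*

*Proof.* The density $p_0$ is bounded below on $D$, and $p_g\ge p_0/2$. So (5) gives

$$|\partial^\alpha p_g(x-u)|\le C\,e^{\epsilon|u|}p_g(x),\tag{6}$$

where $C$ depends on $g$ only through a bound on $\|\partial^\alpha g\|_\infty$. Since $\kappa<\infty$, we may differentiate under the integral, and the ratios $(Q*\nabla\partial^\alpha p_g)/p_g$ and $\partial^\alpha p_g/p_g$ are bounded. By the quotient rule, $b_g$ and its derivatives are polynomials in these ratios. For $b_g$ and $\nabla b_g$, only derivatives of $g$ of order at most two occur.

For (3), let $|x_n|\to\infty$ with $x_n/|x_n|\to\theta$, and let $g_n$ be admissible with $\sup_n\|\nabla g_n\|_\infty<\infty$. For fixed $u$, both $x_n$ and $x_n-u$ eventually lie outside $D$. The formula for $p_0$ then gives

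$$\frac{\nabla p_{g_n}(x_n-u)}{p_{g_n}(x_n)}\longrightarrow-\epsilon\,e^{\epsilon\langle\theta,u\rangle}\,\theta.$$

By (6) and dominated convergence,

$$\frac{\langle x_n,b_{g_n}(x_n)\rangle}{|x_n|}\longrightarrow-\epsilon\int e^{\epsilon\langle\theta,u\rangle}\,\theta^TQ(du)\,\theta\ \le\ -\frac\epsilon2|a^T\theta|^2\ \le\ -\frac{\epsilon}{2\|a^{-1}\|^2}.$$

The first inequality holds because $\theta^TQ\theta$ is a positive measure, so we may keep only its atom at $0$. By compactness of the sphere, (3) holds with $\tilde c=\epsilon/(4\|a^{-1}\|^2)$ and a radius $\tilde\rho$ that depends on $g$ only through a bound on $\|\nabla g\|_\infty$. ∎

**Lemma 2.** *For admissible $g$, the measure $p_g(x)dx$ is the unique invariant probability of (1) with drift $b_g$.*

*Proof.* Write $b=b_g$ and $p=p_g$, and let $(P_t)$ be the transition semigroup. Both $p$ and $\nabla p$ are integrable. Integrating by parts once in (4) gives

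$$\int A_bv\;p\,dx=\int\langle\nabla v,\ bp-Q*\nabla p\rangle\,dx=0\qquad\text{for all }v\in C_b^2.\tag{7}$$

For a fixed path of the noise, (1) is an ordinary integral equation. By Lemma 1 and Gronwall's lemma, its solution at time $t$ is $C^2$ in the initial point, with deterministic bounds on the first two derivatives. Thus $v=P_t\varphi\in C_b^2$ whenever $\varphi\in C_b^2$.

By Itô's formula, $(P_\delta v-v)/\delta\to A_bv$ pointwise and boundedly as $\delta\downarrow0$. By (7), the continuous function $t\mapsto\int P_t\varphi\,p\,dx$ has right derivative zero. It is therefore constant, and $p$ is invariant.

For uniqueness, apply Girsanov's theorem with $b'=0$. It shows that each $P_t(x,\cdot)$, $t>0$, is equivalent to a convolution with a nondegenerate Gaussian law, hence to Lebesgue measure. So every nonzero finite invariant measure is equivalent to Lebesgue measure. If there were two distinct invariant probabilities, the positive and negative parts of their difference would be nonzero, invariant and mutually singular. This is impossible. ∎

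## 5 Proof of the lower bounds

From now on, $C$ denotes constants independent of $T$, of $g$, and of the parameters $\eta,r,h$ introduced below. We write $\|g\|_{H^1}^2=\int(g^2+|\nabla g|^2)\,dx$.

### 5.1 Two hypotheses

**Proposition 1.** *There is $c_0>0$ with the following property. If $T\ge1$ and $g\in\mathcal H_d(\beta,\mathcal L/2)$ is admissible with $T\|g\|_{H^1}^2\le c_0$, then $b_0,b_g\in\Sigma(\beta,\mathcal L)$, and every estimator has risk at least $g(x_0)^2/8$ at one of these two drifts.*

*Proof.* Membership in $\Sigma(\beta,\mathcal L)$ follows from Lemmas 1 and 2.

Start from the stationary solution with drift $b_0$. Change the measure by the density $(p_g/p_0)(X_0)\,Z$, with $\vartheta=a^{-1}(b_g-b_0)$. Under the new measure, $X$ is the stationary solution with drift $b_g$, and

$$\log Z=\int_0^T\langle\vartheta(X_t),dW'_t\rangle+\frac12\int_0^T|\vartheta(X_t)|^2dt.$$

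Passing to the laws of $X$ cannot increase the divergence, so

$$\mathrm{KL}(\mathbb P^T_{b_g}\,|\,\mathbb P^T_{b_0})\le\int p_g\log\frac{p_g}{p_0}+\frac T2\|a^{-1}\|^2\int|b_g-b_0|^2p_g.$$

The first term is at most $\int g^2/p_0$, because $\log(1+y)\le y$ and $\int g=0$. For the second, the definition of the drifts gives

$$p_g\,(b_g-b_0)=Q*\nabla g-g\,b_0.$$

By the Cauchy–Schwarz inequality and (5),

$$\int\frac{|Q*\nabla g|^2}{p_0}\le\kappa\iint\frac{|\nabla g(x-u)|^2}{p_0(x-u)}\,e^{\epsilon|u|}\,q(du)\,dx=\kappa^2\int\frac{|\nabla g|^2}{p_0}.$$

Now $p_g\ge p_0/2$, the drift $b_0$ is bounded, and $p_0$ is bounded below on $D$. Hence

$$\mathrm{KL}(\mathbb P^T_{b_g}\,|\,\mathbb P^T_{b_0})\le C\,T\,\|g\|_{H^1}^2.$$

For $c_0$ small this is at most $1/2$, and Pinsker's inequality gives $\mathrm{TV}\le1/2$. Any estimator satisfies

$$(\tilde\mu_T-p_0(x_0))^2+(\tilde\mu_T-p_g(x_0))^2\ge g(x_0)^2/2.$$

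Integrate this against $\mathbb P^T_{b_0}\wedge\mathbb P^T_{b_g}$, which has mass $1-\mathrm{TV}\ge1/2$. The two risks add up to at least $g(x_0)^2/4$. ∎

### 5.2 Proof of Theorem 1

Fix a smooth function $K$ supported in $[-1,1]$, equal to $1$ on $[-\frac12,\frac12]$, with $\int K=0$. For $\eta>0$, $0<r\le1$ and $r^{1/\beta_i}\le h_i\le1$, consider the bump

$$g(x)=\eta\,r\prod_{i=1}^dK\Big(\frac{x_i-x_{0,i}}{h_i}\Big).\tag{8}$$

For $k\le m_i+1$ we have $\|\partial_i^kg\|_\infty\le C\eta\,h_i^{\beta_i-k}$. Consequently

$$\|\partial_i^{m_i}g(\cdot+te_i)-\partial_i^{m_i}g\|_\infty\le C\eta\,h_i^{\beta_i-m_i}\min(1,|t|/h_i)\le C\eta\,|t|^{\beta_i-m_i}.$$

So for $\eta$ small, independently of $r$ and $h$, the bump is admissible and belongs to $\mathcal H_d(\beta,\mathcal L/2)$.

Choose

$$r=T^{-\frac1{2+S}},\qquad h_1=r^{1/\beta_2},\qquad h_i=r^{1/\beta_i}\quad(2\le i\le d).$$

This is allowed because $\beta_1\le\beta_2$. The smallest bandwidth is $h_1$, so

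$$\|g\|_{H^1}^2\le C\eta^2r^2\,h_1^{-2}\prod_{i=1}^dh_i=C\eta^2r^{2+S}=\frac{C\eta^2}T.$$

Fix $\eta$ small enough for Proposition 1 to apply. Then

$$\mathcal R_T(\beta,\mathcal L)\ge\frac{\eta^2r^2}8=\frac{\eta^2}8\,T^{-\frac2{2+S}}.$$

Finally, $\|g\|_{C_b^2}\le C\eta\,r^{1-2/\beta_2}$. This is bounded in $T$ when $\beta_2\ge2$, and Lemma 1 then gives uniform constants. ∎

### 5.3 Proof of Theorem 2

We average the bumps (8) over dyadic scales. This is a discrete version of the logarithmic cut-off used in [4].

Put $r=(\log T/T)^{1/(2+S)}$ and fix $\tau\in(1/\beta_3,1/\beta_2)$. Let $\ell$ run over the powers of $1/2$ in $[r^{1/\beta_2},r^\tau]$. For large $T$, their number $n$ is at least a constant times $\log T$. Let $g_\ell$ be the bump (8) with $h_1=h_2=\ell$ and $h_i=r^{1/\beta_i}$ for $i\ge3$, and set

$$g=\frac1n\sum_\ell g_\ell.$$

Averaging preserves admissibility, the Hölder bound, the $C_b^2$ bound above and the value $\eta r$ at $x_0$.

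For $i=1,2$, the function $\partial_ig_\ell$ vanishes outside $\{\ell/2<|x_i-x_{0,i}|<\ell\}$. These sets are disjoint as $\ell$ varies, so

$$\|\partial_ig\|_2^2=\frac1{n^2}\sum_\ell\|\partial_ig_\ell\|_2^2\le\frac{C\eta^2r^{2+S}}n.$$

For the remaining terms, $\ell\le r^\tau$ gives

$$\|g_\ell\|_2^2+\sum_{i\ge3}\|\partial_ig_\ell\|_2^2\le C\eta^2r^{2+S}\,r^{2(\tau-1/\beta_3)}\le\frac{C\eta^2r^{2+S}}{\log T}.$$

By convexity, $g$ satisfies the same bound. Thus $\|g\|_{H^1}^2\le C\eta^2/T$. For $\eta$ small, Proposition 1 gives $\mathcal R_T(\beta,\mathcal L)\ge\eta^2r^2/8$. When $\beta_2\ge2$, Lemma 1 again gives uniform constants. ∎
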